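# Dual Path Following for an Aerial Manipulator With Limited Preview: A Sharp Curvature Threshold at Low Speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much an aerial manipulator must know about its route to keep its center of mass on one closed path and its end effector on another. The quadratic program of Tariq and Akhtar does this for all time under a feasibility assumption on the closed-loop solution. We consider low speeds, a constant heading, and paths that can be traversed together with the end effector inside a ball of radius $r$ of admissible positions relative to the vehicle. Let $\kappa$ bound the curvature of the paths and $L$ their length. If $\kappa r\le1$, one extra barrier keeps the program strictly feasible for all time from every state near the initial hover, so the assumption can be dropped. If $\kappa r>1$, no controller that previews only an arc length $H$ of the end-effector path completes a lap on all such pairs, for $r\le H\le L/C$ with $C$ a constant. This remains true if the actuators are unlimited and the vehicle may stop or reverse by $H$. In this range, $\Theta\big((L/H)\log(2H/r)\big)$ bits from an offline planner are necessary and sufficient.

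## I. Introduction

In dual path following, a multirotor flies along one prescribed curve while the tool on its arm traces a second. Tariq and Akhtar [1] treat this problem with transverse feedback linearization (TFL). Their controller is a quadratic program (QP) that enforces the physical limits by adjusting the end-effector speed alone. On closed paths at low vehicle speed, its guarantees hold for all time if the QP keeps a feasibility margin along the solution [1, Assumption 2, Thm. 8]. They leave open a verifiable feasibility condition and a guaranteed fallback.

In this work we ask when that assumption can be removed, by the QP or by any other controller that reads the path only near its current position. Some hypothesis is needed, since the arm may be unable to reach. We therefore assume that a safe way of traversing the two paths exists, and ask whether the controller can find one as it goes.

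Persistent feasibility is also assumed in other barrier-based controllers for quadrotors [2], [3]. Compatibility of several barriers can be checked on a given domain [4], and exact conditions are known for classes of linear systems [5]. Other methods predict one step [6] or a finite horizon [7] to avoid infeasible states. These results do not say how much of a route must be known to finish it.

Our geometric tool is the plane of the two path coordinates. It is called the coordination diagram in robotics [8] and the free-space diagram in work on the Fréchet distance [9]. It is well known that the solutions of a redundant task can fall into distinct homotopy classes, which motivates global planning [10], [11]. For polygonal curves, a greedy discrete Fréchet matching can be exponentially far from optimal [12], while a greedy method succeeds when the edges are long [13]. These are the closest results that we know. They do not give a lower bound against all controllers with limited preview, or a curvature threshold for one. We measure offline information in bits of advice, as in the theory of online algorithms [14].

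Our contributions concern closed paths that can be traversed together within an admissible ball of radius $r$.

1. If the end-effector path has curvature at most $1/r$, the QP of [1] with one added row keeps a feasibility margin for all time. This holds for small speed references and initial states near hover (Theorem 3).
2. For every larger curvature bound, we construct a family of path pairs on at most one of which a given controller with preview $H$ completes a lap (Proposition 6).
3. For such a bound and $r\le H\le L/C$, we determine the advice needed at low speed up to a constant factor. The upper bound relaxes only the end-effector speed (Theorem 8).

*Notation:* The norm $\|\cdot\|$ is Euclidean, $e_1,e_2,e_3$ is the standard basis of $\mathbb R^3$, and $R_z(\psi)$ is the rotation by $\psi$ about $e_3$. Subscripts on $h(a,b)$ denote partial derivatives.

## II. Preliminaries

### A. Exponential Control Barrier Functions (ECBF)

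Let $s^2+k_2s+k_1=(s+\nu_1)(s+\nu_2)$ with $\nu_1,\nu_2>0$. The ECBF row of a barrier $h$ is

$$\ddot h+k_2\dot h+k_1h\ge0. \tag{1}$$

If $h\ge0$ and $\dot h+\nu_1h\ge0$ initially, both inequalities persist while (1) holds [15].

### B. Aerial Manipulator Model

We use the model of [1], a quadrotor with three revolute joints $\vartheta\in\mathbb R^3$. Its attitude $R$ has roll, pitch and yaw $(\phi,\theta,\psi)$, and its body angular velocity is $\omega$. The center of mass $p_c$ and the end effector $p_e$ satisfy

$$
\begin{aligned}
m\ddot p_c&=u_tRe_3-mge_3,\qquad p_e=p_c+R\rho(\vartheta),\\
M_r(\vartheta)(\dot\omega,\ddot\vartheta)&=(\tau,\tau_\vartheta)+u_t\Upsilon(\vartheta)-c(\vartheta,\omega,\dot\vartheta).
\end{aligned}\tag{2}
$$

All maps are smooth, $\rho$ is bounded, $M_r$ is positive definite, and $c$ vanishes at rest. The state $x\in\mathbb R^{20}$ includes the thrust $u_t$ and its rate. The input is $u=(\ddot u_t,\tau,\tau_\vartheta)$.

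The *limits* are bounds on the joints, thrust, moments and joint torques, an attitude margin $|\phi|,|\theta|\le\pi/2-\epsilon_\Phi$, and a singularity margin $\det(\partial\rho/\partial\vartheta)\ge\epsilon_J>0$. They give thirteen ECBF rows and twelve actuator rows.

### C. The Relaxed QP

The paths are smooth closed embedded curves of lengths $L_c,L_e$, with arc-length parameterizations $\sigma_c,\sigma_e$. In tubular coordinates, each of $p_c,p_e$ has a transverse error in $\mathbb R^2$ and a path coordinate. We write $a$ and $b$ for the path coordinates of $p_c$ and $p_e$, lifted to $\mathbb R$. The speed references are $v_c,v_e$, and the heading reference is zero.

Let $z\in\mathbb R^{17}$ collect the transverse error of $p_c$ with three derivatives, that of $p_e$ with one derivative, and $(\dot a-v_c,\ddot a,a^{(3)},\psi,\dot\psi)$. Let $X_D$ be the set of states with both points in their tubes, $u_t>0$, $|\phi|,|\theta|<\pi/2$ and $\partial\rho/\partial\vartheta$ nonsingular. By [1, Prop. 1, Lem. 5], for each $x\in X_D$ and each slack $\delta\in\mathbb R$, exactly one input $u(x,\delta)$ gives

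$$\dot z=\Lambda z,\qquad \ddot b=-k_e(\dot b-v_e)+\delta. \tag{3}$$

Here $k_e>0$, and $\Lambda$ is block diagonal with one Hurwitz companion block per chain. The input is smooth in $x$ and affine in $\delta$. Write the 25 rows as $G_i(x,\delta)\ge0$. The controller of [1] applies the slack

$$\delta^\star(x)=\arg\min_\delta\ \tfrac12\delta^2\quad\text{s.t.}\quad G_i(x,\delta)\ge0\ \text{ for all }i. \tag{4}$$

The minimizer is locally Lipschitz on the open set where (4) is strictly feasible [1, Thm. 4]. The proof of this fact applies to any finite set of smooth rows affine in $\delta$.

Under (3), a vehicle that starts from rest with $v_c>0$ has $\dot a\ge0$. Indeed, the speed loop is a stable second-order system without zeros, followed by a first-order lag. The unit step response $y$ of the former has $|y-1|\le1$ because its energy decreases, and the lag preserves sign.

## III. Problem Formulation

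We first fix a region in which the arm can work.

**Assumption 1.** There are $\rho^0\in\mathbb R^3$, $r>0$ and a smooth map $\hat\vartheta$, defined near the closed ball $\|y-\rho^0\|\le r$, with $\rho(\hat\vartheta(y))=y$. For each $y$ in this ball, level hover at the posture $\hat\vartheta(y)$, with $u_t=mg$ and $(\tau,\tau_\vartheta)=-mg\Upsilon(\hat\vartheta(y))$, satisfies every limit strictly.

By the inverse function theorem, [1, Assumption 1] implies this for some $r>0$. Define

$$d(a,b):=\|\sigma_e(b)-\sigma_c(a)-\rho^0\|. \tag{5}$$

A *matching* is a continuous curve from $(0,0)$ to $(L_c,L_e)$ that is nondecreasing in both coordinates. A pair of paths is *compatible* if $d<r$ along some matching. Let $\mathcal G(\kappa,L)$ be the set of compatible pairs whose paths have curvature at most $\kappa$ and length at most $L$. Each compatible pair has a hover state $x^0$ with $p_c=\sigma_c(0)$, $p_e=\sigma_e(0)$, $\psi=0$ and $\vartheta=\hat\vartheta(p_e-p_c)$.

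A *controller* is any rule that assigns to each compatible pair a *run*, that is, a solution of (2) from $x^0$ with both points on their paths. If a feedback becomes undefined or leaves a path, its run ends there. Memory and computation are unrestricted.

**Definition 1.** A controller has *preview* $H>0$ if the following holds. Suppose its run on $(\sigma_c,\sigma_e)$ exists on $[0,t]$. Let $(\sigma_c,\tilde\sigma_e)$ be a compatible pair with the same $L_e$, such that $\tilde\sigma_e=\sigma_e$ at all parameters within $H$ of $b([0,t])$. Then the two runs coincide on $[0,t]$.

Such a controller may know both lengths and the whole vehicle path. The QP (4), with fixed gains and references, has preview $H$ for every $H>0$. This is because, along a run, $u(x,\delta)$ depends on the paths only through their derivatives at $a$ and $b$. Definition 1 also covers predictive controllers whose horizon and terminal conditions use at most an arc length $H$ of the end-effector path.

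An offline planner that knows both paths may help by sending $B$ bits. Equivalently, it selects one of $2^B$ controllers.

**Problem 1.** Under Assumption 1, let $r\le H\le L$. For each $v_c>0$, design a list of $2^B$ controllers with preview $H$. For every pair in $\mathcal G(\kappa,L)$ and every sufficiently small $v_c$, some listed controller must

1. keep both points on their paths for all $t\ge0$,
2. give $\psi=0$, $\dot a\ge0$ and $\dot a\to v_c$,
3. satisfy every limit.

The bound on $v_c$ may depend on the pair. Determine the least possible $B$, denoted $B^\star(\kappa,L,H)$.

Our lower bound needs much less than these three items. We say that a run *completes a lap* if $a$ reaches $L_c$ and, until then, never falls more than $H$ below its running maximum.

## IV. Feasibility Below the Threshold

### A. Slow Motions

The first lemma combines the flatness of (2) [16] with the usual idea of slowing a motion down [17].

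**Lemma 1.** Under Assumption 1, there are $\epsilon\in(0,r/8]$ and $w>0$ with the following property. Let $p_c(t)$ be of class $C^4$, and let $p_e(t),\psi(t)$ be of class $C^2$. Suppose that their derivatives, from order one up to these orders, have norm at most $\epsilon$, and that

$$\|R_z(\psi)^\top(p_e-p_c)-\rho^0\|\le r+6\epsilon.$$

Then they are the outputs of a solution of (2) that satisfies every limit and has each of the 25 rows at least $w$.

*Proof.* Set

$$u_t=m\|\ddot p_c+ge_3\|,\qquad Re_3=\frac{m(\ddot p_c+ge_3)}{u_t},\qquad \vartheta=\hat\vartheta\big(R^\top(p_e-p_c)\big).$$

For small $\ddot p_c$, the vector $Re_3$ and the yaw determine $\phi,\theta\in(-\pi/2,\pi/2)$ smoothly. The last equation of (2) then gives the torques. Every limit and row is thus a continuous function of $y=R_z(\psi)^\top(p_e-p_c)$, of $\psi$ modulo $2\pi$, and of the listed derivatives.

When the derivatives vanish and $\|y-\rho^0\|\le r$, the motion is a hover. The limits then hold strictly, and the left side of each row (1) equals $k_1h>0$. These hovers form a compact set, so the inequalities hold with a uniform margin near it. ∎

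### B. One Additional Barrier

Let $h(a,b):=r^2-d(a,b)^2$, and add its row (1) to (4) as $G_{26}$. By (3), the coefficient of $\delta$ in this row is $h_b$. The curvature bound keeps this coefficient away from zero where it is needed.

**Lemma 2.** Let the pair be compatible with $\|\sigma_e''\|\le1/r$. Let $\Sigma$ be the connected component of $\{h\ge0\}\subset\mathbb R^2$ that contains the origin. There is $\mu>0$ such that every point of $\Sigma$ has $h\ge\mu$ or $|h_b|\ge\mu$.

*Proof.* Wherever $h>0$,

$$h_{bb}=-2-2(\sigma_e-\sigma_c-\rho^0)^\top\sigma_e''\le-2(1-d/r)<0.$$

Take a matching with $d<r$ and extend it periodically. The values of $b$ matched to a given $a$ form a compact interval, which lies in one component $(b^-(a),b^+(a))$ of $\{b:h(a,b)>0\}$. This component is bounded. Otherwise, the periodic function $h(a,\cdot)$ would be positive, and hence strictly concave, on all of $\mathbb R$. Concavity gives $h_b>0$ at $b^-(a)$ and $h_b<0$ at $b^+(a)$.

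By the implicit function theorem, both zeros continue smoothly to nearby $a'$, with $h>0$ between them and $h<0$ just outside. The values matched to $a'$ approach the interval matched to $a$ as $a'\to a$, so they lie between the continued zeros. Hence $b^\pm$ are smooth and $\Sigma=\{b^-(a)\le b\le b^+(a)\}$. This strip is compact modulo $(L_c,L_e)$, and $\max\{h,|h_b|\}$ is positive on it. Let $\mu$ be its minimum. ∎

**Theorem 3.** Under Assumption 1, let the pair be compatible with $\|\sigma_e''\|\le1/r$. Fix any gains as in (1) and (3). There are $\bar v>0$ and a neighborhood $\Omega$ of $x^0$ such that, for $|v_c|,|v_e|<\bar v$ and $x(0)\in\Omega$, the solution under the QP with 26 rows exists for all $t\ge0$. It satisfies $\dot z=\Lambda z$ and every limit. Moreover, along it a bounded slack satisfies all rows with a positive margin independent of $t$.

*Proof.* Let $\eta\in(0,1)$ be small. The constants in $O(\cdot)$ do not depend on $\eta$ or $t$. Choose $\bar v\le\eta^2$ and $\Omega$ such that $z(t):=e^{\Lambda t}z(0)$ has norm at most $\eta^2$ for all $t\ge0$. Require also that initially $(a,b)\in\Sigma$, $|\dot b|<\eta$ and $\dot h+\nu_1h>0$. This is possible since $h(0,0)>0$. Then $\dot a,\ddot a=O(\eta^2)$.

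We first study (3) under the slack $\delta_1$ of least magnitude that satisfies the new row alone. Where $(a,b)\in\Sigma$ and $|\dot b|\le\eta$,

$$G_{26}=h_b(\ddot b+k_2\dot b)+k_1h+O(\eta^2)=h_b\delta+k_1h+O(\eta). \tag{6}$$

If $h\ge\mu$, then $G_{26}\ge k_1\mu/2$ at $\delta=0$ for small $\eta$. Otherwise $|h_b|\ge\mu$ by Lemma 2. The row is therefore strictly feasible on this set, and $\delta_1$ is locally Lipschitz near it. If $\delta_1\ne0$, the row is tight, $|h_b|\ge\mu$, and $\delta_1$ has the sign of $h_b$. Since $h\ge0$, (6) gives $\delta_1=O(\eta)$.

Suppose $\dot b=\eta$. If $\delta_1\le0$, then $\ddot b\le-k_e(\eta-\eta^2)<0$. If $\delta_1>0$, then $h_b\ge\mu$ and $G_{26}=0$, so (6) gives

$$\ddot b\le-k_2\eta+O(\eta^2)<0.$$

In the same way, $\ddot b>0$ when $\dot b=-\eta$. By Section II-A, $h$ stays nonnegative, so $(a,b)$ stays in $\Sigma$. The solution of (3) under $\delta_1$ thus exists for all time, with $|\dot b|\le\eta$ and $\ddot b=O(\eta)$.

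We now restore the other rows. Through the tubular coordinates, $(z,a,b)$ determines $p_c,p_e,\psi$. Their derivatives listed in Lemma 1 are $O(\eta)$, and

$$\|R_z(\psi)^\top(p_e-p_c)-\rho^0\|\le r+O(\eta^2).$$

For small $\eta$, Lemma 1 gives a solution of (2) in a compact subset of $X_D$. It starts at $x(0)$ when $\Omega$ is small, since $\hat\vartheta$ is a local inverse of $\rho$. Its input is $u(x,\delta_1)$, by the uniqueness in (3). Hence $\delta_1$ satisfies the other 25 rows with margin $w$, and so it is the minimizer of the full QP.

The slopes of these rows in $\delta$ are bounded along the solution. For a small fixed $\eta'>0$, the slack $\delta_1+\eta'\operatorname{sign}h_b$ therefore satisfies them with margin $w/2$. It satisfies the new row with margin $\min\{k_1\mu/2,\eta'\mu\}$. The full QP is thus strictly feasible along this solution, which is therefore the unique closed-loop solution. ∎

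Theorem 3 replaces the assumption on the solution in [1] by conditions on the paths. Its proof uses only that $\sigma_c(a)+\rho^0$ is smooth and periodic in $a$. It therefore also covers a heading reference $\psi_{\rm des}(p_c)$, with $\rho^0$ in (5) replaced by $R_z(\psi_{\rm des}(\sigma_c(a)))\rho^0$ and the initial hover taken at that heading.

## V. Obstruction Above the Threshold

Let $\kappa r>1$. Choose the unit of length strictly between $1/\kappa$ and $r$, so that $\kappa>1$ and $r>1$. Set $Q:=2+2\sup_\vartheta\|\rho(\vartheta)\|$. Since $p_e-p_c=R\rho(\vartheta)$, every run satisfies

$$d(a,b)<Q-1. \tag{7}$$

This is the only restriction on the motion that we use.

The paths will be coils around two parallel axes at unit distance. Where both coils have radius one, the axes and the two moving points can form a rhombus. A rhombus linkage has a parallelogram motion and two degenerate motions, in which one crank rests while the other turns; see, e.g., [18]. The degenerate motions let the end effector gain or lose whole turns on the vehicle. Where the coils are wide, (7) locks this lead. We hide the lead that will be required until after it is locked.

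### A. Construction of the Paths

Fix $H>0$ and integers $n\ge4$, $N\ge2$, $K\ge1$. Let

$$M:=2\pi n,\qquad S:=nNM,\qquad T:=2(K+1)P,$$

where $P$ is the least multiple of $2\pi$ with

$$P\ge22S+4H. \tag{8}$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-2,2]$ and zero outside $(-3,3)$. Define the base radius

$$F(\alpha):=Q-(Q-1)\sum_{i\in\mathbb Z}\chi\Big(\frac{\alpha-iP}{S}\Big).$$

It equals $Q$ outside the *valleys* $(iP-3S,iP+3S)$, and it equals one on $[iP-2S,iP+2S]$.

Let $\alpha_i:=iP+P/2$. For a word $q=(q_0,\dots,q_{K-1})\in\{0,\dots,N-1\}^K$, let $F_q$ be the $T$-periodic function given on $[0,T]$ by

$$F_q(\alpha):=F(\alpha)+Q\sum_{i=0}^{K-1}\chi\Big(\frac{12(\alpha-\alpha_i-q_iM)}{M}\Big).$$

The $i$th summand is *key $i$*. It raises the radius from $Q$ to $2Q$, and it vanishes unless $|\alpha-\alpha_i-q_iM|<M/4$. It lies in $(\alpha_i-S,\alpha_i+S)$, away from the valleys.

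To close the paths, we let each coil climb and then descend on a larger cylinder. Let $I:=[KP+P/2,\,T-P/2]$, which is half of the circle $\mathbb R/T\mathbb Z$. Rescale a fixed smooth even probability density so that it is positive exactly on $(-S,S)$. Let $\lambda$ be its convolution with the indicator of the $S$-neighborhood of $I$. Define $Z$ by $Z(0)=0$ and by letting $SZ'$ be its convolution with the function that is $-1$ on $I$ and $1$ elsewhere.

Then $\lambda=1$ exactly on $I$. The function $Z$ is $T$-periodic, strictly decreasing on $I$, and strictly increasing on the complementary arc. On $[0,KP]$ we have $\lambda=0$ and $Z'=1/S$. Set

$$f_q:=(1-\lambda)F_q+3Q\lambda,\qquad X_q(\alpha):=\big(f_q(\alpha)\cos\alpha,\ f_q(\alpha)\sin\alpha,\ Z(\alpha)\big).$$

Pair $q$ consists of the vehicle path $X_0$, given by the zero word, and the end-effector path $X_q+e_1+\rho^0$. Arc length is measured from angle zero. If $\alpha,\beta$ are the angles that correspond to $a,b$, then

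$$d=\|e_1+X_q(\beta)-X_0(\alpha)\|. \tag{9}$$

In the next two lemmas, the constants in $O(\cdot)$ depend only on $Q$. The required size of $n$ depends only on $Q,\kappa,r$.

**Lemma 4.** For large $n$, each $X_q$ is a smooth closed embedded curve with $\|X_q'\|\ge1$ and curvature at most $\kappa$. All $X_q$ have the same length. It is at most $C_0K(N+H)$, where $C_0$ depends only on $Q$ and $n$.

*Proof.* The radius equals $3Q$ exactly on $I$, and the height is strictly monotone on $I$ and on its complement. Radius and height therefore determine $\alpha$ modulo $T$. Since $\|X_q'\|\ge f_q\ge1$, the curve is embedded.

The first two derivatives of $f_q$ and $Z$ are $O(1/n)$. Hence the curvature is at most

$$\frac{\|X_q''\|}{\|X_q'\|^2}\le\frac{f_q+O(1/n)}{f_q^2}\le1+O(1/n)<\kappa.$$

The speed is $(f_q^2+f_q'^2+Z'^2)^{1/2}\le4Q$. Changing $q$ translates the keys within intervals where $F$ and $Z'$ are constant, which preserves the integral of the speed. The length is at most $4QT\le16QKP$, and $P\le46\pi n^2N+4H$. ∎

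**Lemma 5.** For large $n$, every pair $q$ is compatible.

*Proof.* For $0\le i<K$, join $(iP,iP)$ to $((i+1)P,(i+1)P)$ in the $(\alpha,\beta)$ plane by four moves.

1. Hold $\alpha=iP$ and increase $\beta$ by $q_iM$.
2. Increase both angles equally until $\beta=(i+1)P-\pi$.
3. Hold $\beta$ and increase $\alpha$ by $q_iM$.
4. Increase both angles by $\pi$.

Throughout, the vertical component in (9) has magnitude at most $NM/S=1/n$.

In moves 1, 3 and 4, both radii equal one. The horizontal component is then $(\cos\beta,\sin\beta)$, $-(\cos\alpha,\sin\alpha)$ and $(1,0)$, respectively. In move 2, $\beta-\alpha=q_iM$ is a multiple of $2\pi$, and the two keys cancel. The horizontal component is

$$(1,0)+\big(F(\beta)-F(\alpha)\big)(\cos\alpha,\sin\alpha),$$

with $F(\beta)-F(\alpha)=O(NM/S)=O(1/n)$.

On $[KP,T]$, take $\beta=\alpha$, which gives $d=1$. Thus $d\le1+O(1/n)<r$ along a matching. ∎

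### B. Locking of the Lead

Fix $n$ so that both lemmas hold.

**Proposition 6.** A controller with preview $H$ completes a lap on at most one of the $N^K$ pairs. This holds even if all limits are removed and the heading and both speeds are free.

*Proof.* Consider a run on pair $q$ that completes a lap, and let $\Delta:=\beta-\alpha$ be the lead. If $\Delta$ is an odd multiple of $\pi$, then (9) gives $d\ge f_0(\alpha)+f_q(\beta)-1$. Both radii are at least one, and each is at least $Q$ outside the valleys. By (7),

$$\Delta\in\pi+2\pi\mathbb Z\quad\Longrightarrow\quad\alpha\text{ and }\beta\text{ both lie in valleys}. \tag{10}$$

The number $6S+\pi$ is an odd multiple of $\pi$. It is larger than the width of a valley and smaller than the gap between two valleys. Hence $|\Delta|$ never equals it. Since $\Delta(0)=0$,

$$|\Delta|<7S\quad\text{throughout the run}. \tag{11}$$

Fix $i\in\{0,\dots,K-1\}$. Let $t_i$ be the first time at which $\alpha=iP+3S+H$, and let $t_i'>t_i$ be the first time at which $\alpha=\alpha_i$. Since $\|X_0'\|\ge1$, the angle $\alpha$ never falls more than $H$ below its running maximum during the lap. It therefore avoids the valleys on $[t_i,t_i']$, and (10) gives $|\Delta(t_i')-\Delta(t_i)|<2\pi$.

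At $t_i'$ the vehicle has radius $2Q$, so $d\ge2Q-f_q(\beta)-1$. By (7), $f_q(\beta)>Q$. By (8) and (11), $\beta\in[iP,(i+1)P]$, so the end effector is on key $i$. Hence $|\Delta(t_i')-q_iM|<M/4$. Since $M\ge8\pi$,

$$|\Delta(t_i)-q_iM|<M/2. \tag{12}$$

Thus the lead at time $t_i$ determines $q_i$.

The controller has not yet seen key $i$ at that time. On $[0,t_i]$, (11) gives $-H-7S<\beta<iP+10S+H$. Since $\|X_q'\|\ge1$, (8) shows that every previewed angle lies in $(-P,\alpha_i-S)$. On this interval, the end-effector path and its arc-length parameterization depend only on $q_0,\dots,q_{i-1}$.

Suppose the controller completes a lap on two pairs $q\ne q'$, and let $i$ be the first index at which they differ. The pairs have the same vehicle path and the same lengths. By Definition 1, the two runs coincide on $[0,t_i]$. Then (12) holds for both $q_i$ and $q_i'$, which is impossible. ∎

## VI. Preview and Offline Information

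### A. A Controller With Advice

We next show that a short description of one waypoint per preview length suffices, whatever the curvature.

**Proposition 7.** Under Assumption 1, there is $C'$, independent of $\kappa,L,H$, such that

$$B^\star(\kappa,L,H)\le C'\frac LH\log_2\frac{2H}r\qquad\text{for }r\le H\le L.$$

The listed controllers have the form $u(x,\delta)$ and differ from (4) only in the choice of slack.

*Proof.* Take $\epsilon$ from Lemma 1. For $j\in\{c,e\}$, divide $[0,L_j]$ into $n_j:=\lceil L_j/\epsilon\rceil$ equal cells, and let $n_*:=n_c+n_e\le4L/\epsilon$. Call a grid point *free* if $d<r+3\epsilon$ there. A *staircase* is a sequence of free grid points in which each step advances one coordinate by one cell.

Round a matching with $d<r$ down to the grid, and split each diagonal step in two. Since $d$ is 1-Lipschitz in each argument, this gives a staircase of $n_*$ steps from $(0,0)$ to $(L_c,L_e)$. Cut it into groups of $\ell:=\lfloor H/(2\epsilon)\rfloor$ steps, with the last group possibly shorter. The advice lists the number of $a$-steps in each group. Its length is at most

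$$\lceil n_*/\ell\rceil\,\lceil\log_2(\ell+1)\rceil\le17\frac LH\Big\lceil\log_2\frac H\epsilon\Big\rceil,$$

which has the stated order.

The advice determines the endpoints of each group. On entering a group, the controller selects the lexicographically first staircase between them. If the advice is malformed or no such staircase exists, the run ends. With correct advice this never happens.

Parameterize the selected steps by $\Gamma_0(s)$, one step per unit of $s$, using a fixed smooth monotone profile that is stationary near the integers. Along $\Gamma_0$ we have $d<r+4\epsilon$. Set

$$\Gamma(s):=\Big(1-\frac\epsilon L\Big)\Gamma_0(s)+\frac\epsilon L\,\frac s{n_*}(L_c,L_e),\qquad 0\le s\le n_*,$$

and extend periodically. Each coordinate differs from that of $\Gamma_0$ by at most $\epsilon$, so $d<r+6\epsilon$ along $\Gamma$. The first coordinate has positive derivative. Hence $\Gamma$ is the graph of a smooth function $\varphi$ with $\varphi(0)=0$ and $\varphi(a+L_c)=\varphi(a)+L_e$. Apply the slack

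$$\delta=\varphi''(a)\dot a^2+\varphi'(a)\ddot a+k_e(\dot b-v_e).$$

From $x^0$, (3) then gives zero transverse errors, $\psi=0$, $b=\varphi(a)$, $\dot a\ge0$ and $\dot a\to v_c$. The derivatives in Lemma 1 are $O(v_c)$ uniformly in time. For small $v_c$, the run therefore exists for all time and satisfies every limit.

Finally, a group spans at most $H/2$ in $b$. Its search uses $\sigma_e$ only within $H/2+\epsilon<H$ of the value of $b$ at entry. The controller thus has preview $H$. ∎

### B. The Threshold

Combining the preceding results gives the answer to Problem 1.

**Theorem 8.** Let Assumption 1 hold and let $r\le H\le L$.

1. If $\kappa r\le1$, then $B^\star(\kappa,L,H)=0$.
2. If $\kappa r>1$, there are constants $C,C'$, independent of $L$ and $H$, such that for $L\ge CH$,

$$\frac{L}{2CH}\log_2\frac{2H}{r}\ \le\ B^\star(\kappa,L,H)\ \le\ C'\frac LH\log_2\frac{2H}{r}.$$

In the second case, let a list of $2^B$ controllers with preview $H$ be drawn at random, independently of the pair. On some pair in $\mathcal G(\kappa,L)$, the probability that any of them completes a lap is at most $2^B(2H/r)^{-L/(2CH)}$.

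*Proof.* For the first item, use the single controller of Theorem 3 with $v_e=v_c$. It has preview $H$, and $\dot a\ge0$ by Section II-C.

For the second, work in the units of Section V. Take

$$C:=4C_0,\qquad N:=\lceil2H/r\rceil\le3H,\qquad K:=\lfloor L/(CH)\rfloor\ge L/(2CH).$$

By Lemmas 4 and 5, all $N^K$ pairs belong to $\mathcal G(\kappa,L)$. There are finitely many, so in Problem 1 one small $v_c$ serves them all. Proposition 6 then gives $2^{B^\star}\ge N^K$. The upper bound is Proposition 7.

Every realization of a random list succeeds on at most $2^B$ of the pairs. Averaging over the pairs gives the last claim. ∎

Taking $H=L/C$ shows that even a fixed fraction of a lap is not enough preview above the threshold. Without advice, the worst-case probability of completing a lap is then $O(r/L)$.

The construction also shows that the feasibility assumption of [1] can fail on compatible paths at arbitrarily low speed. Fix the gains of (4), and let $v_e$ be any function of $v_c$. A solution from $x^0$ that exists for all time completes a lap. By Proposition 6, on all but at most one of the constructed pairs, there are arbitrarily small $v_c>0$ for which the solution ends in finite time. By [1, Lem. 7, Thm. 8], a uniform feasibility margin would prevent this at small $v_c$. Yet each of these pairs can be followed safely forever with a different slack, by Proposition 7.

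The lower bound does not depend on exact path following. After enlarging $Q$, (7) also holds when both points stay within a fixed distance of continuously moving references $\sigma_c(a)$ and $\sigma_e(b)$. Nor does the impossibility need a vanishing pitch. With $N=2$, the coils rise by $1/n^2/2$ per turn on $[0,KP]$, independently of $H$ and $L$, and Proposition 6 still forces $\Omega(L/H)$ bits.

The bound is a worst-case statement, and it does not restrict a design that processes both paths offline. In particular, [1] allows arbitrary parameterizations, which can encode a matching. The common polar angle in its simulations does so. The bound also leaves room for a fallback that stops safely without finishing the lap.

## VII. Conclusion

For closed paths that are compatible within radius $r$, the feasibility assumption of the relaxed TFL controller can be removed at low speed when the end-effector curvature is at most $1/r$. One additional barrier suffices. For any larger curvature bound and $r\le H\le L/C$, no controller with preview $H$ completes a lap on all compatible pairs, and the missing information is $\Theta((L/H)\log(2H/r))$ bits. Our speed bounds come from compactness and are not explicit. Explicit bounds, and the cost of completing a lap when the vehicle may reverse without limit, remain open.
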